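# The Generic Order of Generalized Alternating Anderson Acceleration for Nearly Scalar Iteration Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study how far the convergence bound of He and Leveque for aAA($m$)[$s$]–FP[$t$] can be improved. This method alternates $t$ fixed-point steps with $s$ Anderson steps of window size $m$. Their bound requires $m\le t$, and for iteration matrices $cI+\epsilon B$ with $c\ne0,1$ it gives a reduction of order $\epsilon^m$ per period. We find the exact order $\epsilon^{N(m,s,t)}$ as $\epsilon\to0$, over any fixed number of periods after the start-up phase. The result holds for almost every $B$ of sufficiently large dimension, provided that $m\le t$ or $t\ge2$. The exponent is explicit and is not monotone in $m$. In particular, it equals $t$ for all large finite windows, whereas the infinite window gives $s+t$. For $s\le m+3$, we prove a matching upper bound for all matrices close to $cI$, which identifies the best possible exponent in their estimate.

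**Keywords.** Alternating Anderson acceleration, lower bound, window size, clustered eigenvalues

**MSC codes.** 65F10, 65B05

## 1 Introduction

Anderson acceleration (AA) [1] speeds up a fixed-point iteration by combining previous iterates through a least-squares problem. On linear problems, AA with an infinite window is essentially GMRES [14]. With a finite window $m$, it retains the contraction factor of a linear contractive iteration [13]. Strict improvements of that factor were proved for symmetric matrices in [6], and the linear contractions for which they occur were characterized in [10]. In [4], it was shown that the residual polynomial of AA($m$) acquires a further zero at the origin every $m+1$ steps.

Alternating methods insert fixed-point steps between the Anderson steps [2, 12]. The case of one Anderson step per period is analyzed in [5, 9, 11]. He and Leveque [8] introduced aAA($m$)[$s$]–FP[$t$], whose period $p=s+t$ contains $s$ consecutive Anderson steps. Suppose that the iteration matrix $M=W\Lambda W^{-1}$ has eigenvalues in an interval $[c-\epsilon,c+\epsilon]$ that avoids $0$ and $1$. Building on [15], they proved for $m\le t$ that [8, Theorem 4]

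$$
\|r_{jp}\|\le\big(C_m\,\kappa_2(W)\|M\|^p\big)^j\|r_0\|,\qquad C_m=\Big|T_m\Big(\frac{c^2-c-\epsilon^2}{\epsilon}\Big)\Big|^{-1},\tag{1}
$$

where $T_m$ is the Chebyshev polynomial. The constant $C_m$ has order $\epsilon^m$. They note that their estimate of the last $s-1$ Anderson steps is not sharp, and that their argument does not cover $m>t$. We are not aware of earlier work that determines the order gained from these steps or from a larger window.

We answer both questions in the limit $\epsilon\to0$. Our contributions are the following.

- First, for $M=cI+\epsilon B$, we find the exact exponent $N(m,s,t)$ of the reduction per period. We take a fixed number of periods and a sufficiently large dimension. The result holds whenever the Krylov sequence does not break down if $m\le t$. It holds for almost every $B$, after the start-up phase, if $m>t\ge2$.
- Second, for $s\le m+3$, we prove an upper bound with the same exponent that is uniform in the matrix, the dimension and the period.
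- Third, we deduce how far (1) can be improved. For $m\le t$, its exponent is optimal exactly when $s\le2$. For $t\ge2$ and $m\ge\max\{t,s+t-2\}$, the best exponent is $t$, even among matrices with $\kappa_2(W)$ arbitrarily close to one. This exponent is already attained by aAA($t$)[1]–FP[$t$].

We use the projection form of AA and its orthogonality relation as in [4, 6]. Our use of the free entries of a nonsymmetric matrix is in the spirit of [7]. The main new tool is a subtraction-free recurrence for the whole window. The resulting exponents have period $m+3$, which is reminiscent of Coxeter's frieze patterns [3], although we use no result about them.

Section 2 recalls the method and defines $N$. Section 3 contains the convergence analysis. Section 4 discusses the choice of parameters, and Section 5 concludes.

## 2 Generalized alternating Anderson acceleration

We solve $Ax=b$ using $q(x)=Mx+b$, where $M=I-A$, and write $r_k=b-Ax_k$. Throughout, $m,s,t\ge1$ are integers, $p=s+t$, and $c\in\mathbb R\setminus\{0,1\}$ is fixed. Norms are Euclidean and arithmetic is exact.

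In terms of residuals, step $k\ge0$ of aAA($m$)[$s$]–FP[$t$] is $r_{k+1}=My_k$, where

$$
y_k=\begin{cases}r_k,&k\bmod p<t\quad\text{(fixed-point step)},\\ \operatorname{argmin}\{\|y\|:y\in\operatorname{aff}(r_{k-m},\dots,r_k)\},&\text{otherwise (Anderson step)}.\end{cases}
$$

We set $r_k=r_0$ for $k<0$, which reproduces the usual start-up with window $\min\{m,k\}$. The $j$th period maps $r_{(j-1)p}$ to $r_{jp}$.

Let $\mu=\min\{m,t\}$ and $\nu=\min\{\lceil m/2\rceil,t\}$. Define

$$
\mathcal G=\{m+3-\mu,\dots,m+2\}\cup\{i>m+3:\ 1\le\operatorname{dist}(i,(m+3)\mathbb Z)\le\nu\},
$$

$$
N=N(m,s,t)=\mu+|\mathcal G\cap\{1,\dots,s\}|.\tag{2}
$$

We will show that, generically, the first Anderson step of a period gains a factor $\epsilon^\mu$. For $i\ge2$, the $i$th gains a factor $\epsilon$ if $i\in\mathcal G$, and no power of $\epsilon$ otherwise.

## 3 Convergence analysis for the linear case

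We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ if also $Y\lesssim X$.

### 3.1 One Anderson step and a uniform upper bound

In this subsection, $\|M-cI\|\le\eta$ with $\eta$ sufficiently small. The threshold for $\eta$ and all implied constants depend only on $c,m,s,t$.

Let $v_0,\dots,v_m$ be a window, listed from oldest to newest, whose least-squares point $y$ is nonzero. The functional $\ell(v)=\langle y,v\rangle/\|y\|^2$ satisfies $\ell(v_i)=1$ for all $i$. Let $S_i=\operatorname{span}(v_i,\dots,v_m)$, with $S_{m+1}=\{0\}$, and let $P_i$ be the orthogonal projector onto $S_i$. Define

$$
\lambda_i=\|\ell|_{S_i}\|,\qquad f_i=(I-P_i)My,\qquad d_i=\|f_i\|.
$$

For $i\le m$, the number $1/\lambda_i$ is the distance from $0$ to $\operatorname{aff}(v_i,\dots,v_m)$. Also, $d_0\le\dots\le d_{m+1}$.

We use the bilinear form

$$
[u,v]=\langle u,cM^{-1}v\rangle=\langle u,v\rangle+O(\eta)\|u\|\|v\|.
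$$

It is coercive. Hence, for each $u\perp S_{i+1}$, there is a unique $\tilde u\in u+S_{i+1}$ with $[\tilde u,S_{i+1}]=0$, and $\|\tilde u-u\|\lesssim\eta\|u\|$. Let $u_i$ be a unit vector of $S_i$ orthogonal to $S_{i+1}$, or $u_i=0$ if $S_i=S_{i+1}$. We call

$$
w_i=|\ell(\tilde u_i)|
$$

the *weight* of $v_i$. Primes refer to the next window $v_1,\dots,v_m,My$, so that $S'_{i-1}=S_i+\mathbb RMy$.

**Lemma 1.** *The following statements hold.*

*(a) $w_i=(\lambda_i^2-\lambda_{i+1}^2)^{1/2}+O(\eta)\lambda_{i+1}$. Consequently, $\lambda_i\asymp\max_{l\ge i}w_l$.*

*(b) $d_0\le\eta\|y\|$, and $d_{i+1}\asymp\max\{d_i,\|y\|^2w_i\}$ for $0\le i\le m$.*

*(c) $y'\ne0$ if and only if $d_1>0$. In that case, $\|y'\|\asymp d_1$ and*

$$
\frac{y'}{\|y'\|^2}=\frac{P_1y}{\|y\|^2}+\Big(1-\frac{\langle y,P_1My\rangle}{\|y\|^2}\Big)\frac{f_1}{d_1^2}.\tag{3}
$$

*(d) If $d_1>0$, then $w'_m=1/\|My\|$ and*

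$$
w'_{i-1}=(1+O(\eta))\,|c(1-c)|\,\frac{\|y\|^2w_i}{d_id_{i+1}},\qquad1\le i\le m.
$$

*Proof.* (a) We have $\lambda_i^2=\lambda_{i+1}^2+\ell(u_i)^2$ and $|\ell(\tilde u_i-u_i)|\lesssim\eta\lambda_{i+1}$.

(b) The first claim follows from $y\in S_0$. Put $f=f_{i+1}$. Then $d_{i+1}^2=d_i^2+\langle u_i,f\rangle^2$, while

$$
c\|y\|^2\ell(\tilde u_i)=[\tilde u_i,My]=[\tilde u_i,f]=\langle u_i,f\rangle+O(\eta)d_{i+1}.\tag{4}
$$

These two relations give the second claim.

(c) We have $y'\neq0$ exactly when some linear functional $\ell'$ equals one on the new window. Such a functional agrees with $\ell$ on $S_1$. Since $\ell(My)=c+O(\eta)\ne1$, it exists exactly when $My\notin S_1$. Formula (3) is its Riesz representation on $S_1\oplus\mathbb Rf_1$.

Let $\xi=\|P_1y\|^2/\|y\|^2\in[0,1]$. Then $d_1/\|y\|=|c|\sqrt{1-\xi}+O(\eta)$, and (3) yields

$$
\frac{d_1^2}{\|y'\|^2}=c^2\xi(1-\xi)+(1-c\xi)^2+O(\eta)=(1-\xi)+(1-c)^2\xi+O(\eta)\asymp1.
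$$

(d) The formula for $w'_m$ is immediate. If $S_i=S_{i+1}$, both sides of the other formula vanish. Otherwise, with $f=f_{i+1}$, set

$$
z=\tilde u_i-\tau\tilde f,\qquad \tau=\frac{[\tilde u_i,f]}{[\tilde f,f]}=(1+O(\eta))\frac{c\|y\|^2\ell(\tilde u_i)}{d_{i+1}^2},
$$

where we used (4). Then $z\in S'_{i-1}$ and $[z,S'_i]=0$. Moreover,

$$
\operatorname{dist}(z,S'_i)=\operatorname{dist}(u_i,S_{i+1}\oplus\mathbb Rf)=d_i/d_{i+1}.
$$

Thus $z=\pm(d_i/d_{i+1})\tilde u'_{i-1}$. From $[z,My]=0$ we get $\ell(z)=0$. The functional $\ell'-\ell$ vanishes on $S_1$, and $z+\tau My\in S_1$. Therefore $\ell'(z)=-\tau(1-c+O(\eta))$, which gives the result. ∎

We first use Lemma 1 to show that the additional Anderson steps improve the exponent in (1).

**Theorem 1.** *There are $C,\eta_0>0$, depending only on $c,m,s,t$, with the following property. If $\|M-cI\|\le\eta\le\eta_0$, then for every $r_0$ and every $j\ge1$,*

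$$
\|r_{jp}\|\le C\eta^{\min\{N,2\mu\}}\|r_{(j-1)p}\|.
$$

*The exponent equals $N$ when $s\le m+3$.*

*Proof.* We may assume that no residual vanishes. At the first Anderson step of a period, $v_{i+1}=Mv_i$ for $m-\mu\le i<m$. For such $i$ and $z\in\operatorname{aff}(v_{i+1},\dots,v_m)$, the vector $(z-cM^{-1}z)/(1-c)$ belongs to $\operatorname{aff}(v_i,\dots,v_m)$ and has norm $O(\eta)\|z\|$. Hence $\lambda_{i+1}\lesssim\eta\lambda_i$. It follows that $\|y\|\lesssim\eta^\mu\|v_m\|$ and, by Lemma 1(a),

$$
w_{i+1}\lesssim\eta w_i\tag{5}
$$

for $m-\mu\le i<m$.

Suppose that (5) holds at some Anderson step with index $i\ge1$. By Lemma 1(d) and $d_i\le d_{i+2}$, it holds at the next step with index $i-1$. If it holds with index $0$, then

$$
\|y'\|w'_0\asymp\|y\|^2w_1/d_2\lesssim\eta\|y\|^2w_0/d_1\lesssim\eta.
$$

Lemma 1(b) and (c), applied to the next window, then give $\|y''\|\lesssim\eta\|y'\|$.

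Thus each $i\in\{m-\mu,\dots,m-1\}$ contributes a factor $\eta$ at the $(i+3)$rd Anderson step, if $i+3\le s$. Every step increases the residual norm by at most the factor $\|M\|$. Comparison with (2) completes the proof. ∎

### 3.2 The exact order

We now fix $B$ and a number of periods $J$, set $M=cI+\epsilon B$, and let $\epsilon\to0^+$. Implied constants may depend on $J$ and on the matrices involved. A bar denotes the limit as $\epsilon\to0^+$. Residuals and projectors are rational functions of $\epsilon$ for small $\epsilon$, so their orders are integers.

We work in Arnoldi coordinates, indexed from zero. Thus $r_0=e_0$, and $B$ is unreduced upper Hessenberg of order $n>Jp$. Let $E_D=\operatorname{span}(e_0,\dots,e_D)$ and $E_{-1}=\{0\}$. A vector in $E_D\setminus E_{D-1}$ is said to have *degree* $D$. Multiplication by $B$ raises a degree $D<n-1$ by exactly one.

We need to know which columns of $B$ influence a given quantity. We say that $X=X(\epsilon,B)$ has *level* $D$ if it has a finite limit and

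$$
X(\epsilon,B^*)-X(\epsilon,B)=O(\epsilon^{L+1-D})
$$

for every $L\ge D$ and every upper Hessenberg $B^*$, possibly reduced, with the same first $L$ columns as $B$. This includes the requirement that $X(\epsilon,B^*)$ be defined for small $\epsilon$. In particular, $\bar X$ is determined by the first $D$ columns, and level $D$ implies level $D+1$.

**Lemma 2.** *A function of quantities of level $D$ that is smooth near their limits has level $D$. If $X$ has level $D$ and is a polynomial in $B$ applied to $e_0$, rational in $\epsilon$, then:*

*(a) $\bar X\in E_D$;*

*(b) $BX$ has level $D+1$, while $\epsilon BX$ and $MX$ have level $D$;*

*(c) if $X=O(\epsilon)$, then $X/\epsilon$ has level $D+1$.*

*Proof.* The first claim and (c) follow from the definition. Choose $B^*$ to be zero after its first $L$ columns. Then $X(\epsilon,B^*)\in E_L$, so

$$
\operatorname{dist}(X,E_L)=O(\epsilon^{L+1-D})
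$$

for $L\ge D$. This proves (a), and the estimate is trivially true for $L=D-1$. For a general $B^*$ as in the definition, $B^*-B$ vanishes on $E_{L-1}$. With $X^*=X(\epsilon,B^*)$, we obtain

$$
B^*X^*-BX=B^*(X^*-X)+(B^*-B)X=O(\epsilon^{L-D}),
$$

which proves (b). ∎

Consider an Anderson step $k$, and let $i_*=\max\{0,m-k\}$ be the number of extra copies of $r_0$ in its window. We call the step *regular*, with level $D$ and *profile* $a=(a_0,\dots,a_m)$, if the following conditions hold.

- **(R1)** The vector $\hat y=\epsilon^{-D}y$ and the projectors $P_i$ have level $D$, and $\bar y=\lim\hat y$ has degree $D$.
- **(R2)** For $i<i_*$, $a_i=\infty$. For $i\ge i_*$, $a_i$ is an integer and $\epsilon^{D-a_i}w_i$ has a positive finite limit. This limit is the same for all Hessenberg matrices with the same first $D$ columns as $B$.

For a regular step, $\bar S_0\subset E_D$ by Lemma 2(a), and $\min_ia_i=0$ by Lemma 1(a). We call the step *fresh* if, in addition, $a_m\ge1$ and $\bar S_0\cap\bar y^\perp\subset E_{D-1}$. The levels obtained below never exceed the step index $k<Jp$.

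Define a map $\Phi$ on profiles as follows. Delete $a_0$ and append a zero. If $a_0>0$, also subtract one from every entry before the first zero and add one to every entry after it.

**Lemma 3.** *If the first Anderson step of a period is fresh, then all Anderson steps of that period are regular. From one to the next, the level increases by $g=\min\{1,a_0\}$ and the profile changes from $a$ to $\Phi(a)$.*

*Proof.* We argue by induction, and also show that the new step is fresh whenever $g=1$.

Since $B\bar y\notin E_D$, we have $d_0\asymp\epsilon^{D+1}$. By Lemma 1(b),

$$
d_i\asymp\epsilon^{D+\beta_i},\qquad\beta_i=\min\{1,a_0,\dots,a_{i-1}\},\qquad1\le i\le m+1.
$$

Here $\beta_i\le\beta_1=g$. By Lemma 2, $\hat f_i=\epsilon^{-D-\beta_i}f_i$ has level $D+g$ and a nonzero limit $\bar f_i$. Therefore $P'_{i-1}=P_i+\hat f_i\hat f_i^T/\|\hat f_i\|^2$ has level $D+g$. By Lemma 1(c) and (3), $\hat y'=\epsilon^{-D-g}y'$ also has level $D+g$ and a nonzero limit $\bar y'$. Lemma 1(d) now gives (R2), with

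$$
a'_{i-1}=a_i+g-\beta_i-\beta_{i+1},\qquad a'_m=g.
$$

This is $\Phi(a)$. It remains to determine the degree of $\bar y'$.

Suppose that $g=1$. By (3), $\bar y'$ is a multiple of $\bar f_1$. Since $(I-\bar P_0)\bar f_1=(I-\bar P_0)B\bar y$, its degree is $D+1$. Also, $\bar S'_0\cap(\bar y')^\perp=\bar S_1\subset E_D$. Thus the new step is fresh.

Suppose that $g=0$. Then $\bar f_1\in\bar S_0$, so $\bar S'_0\subset\bar S_0$. Use the superscript $\circ$ for the most recent fresh step. Since that step, the profile has only been shifted. Because $a_m^\circ\ge1$, there have been at most $m$ shifts, including the present one. Hence $My^\circ$ belongs to the new window, and $\langle y',My^\circ\rangle=\|y'\|^2$. In the limit, $\langle\bar y',\bar y^\circ\rangle\ne0$. Now $\bar y'$ belongs to $\bar S_0^\circ$, which is the orthogonal sum of $\mathbb R\bar y^\circ$ and a subspace of $E_{D-1}$. Therefore $\bar y'$ has degree $D$. ∎

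Next, we show that the fixed-point steps generically erase the old profile. We write $x^{[h]}$ for $h$ copies of $x$.

**Lemma 4.** *Assume that $m\le t$ or $t\ge2$. The first Anderson step of the first period is fresh, with level $\mu$ and profile $(\infty^{[m-\mu]},0,1,\dots,\mu)$.*

*Suppose that the last Anderson step of a period is regular with level $D$, and let $i_*$ refer to that step. Then the next Anderson step is fresh, for every $B$ if $m\le t$, and outside a null set of Hessenberg matrices if $m>t$. Its level and profile are*

$$
D+\mu\quad\text{and}\quad(0^{[m+1-\mu]},1,\dots,\mu),\qquad\text{if }i_*\le t,\tag{6}
$$

$$
D+t+1\quad\text{and}\quad(\infty^{[i_*-t-1]},0,1^{[m+1-i_*]},2,\dots,t+1),\qquad\text{if }i_*>t.\tag{7}
$$

*Proof.* A superscript $+$ refers to the new window. We use the following observation repeatedly.

Suppose that $S_i^+$ is spanned by the columns of a matrix $Z$ of level $D'$, with one column for each window entry other than the extra copies of $r_0$. Suppose also that $\bar Z$ has full column rank. These window entries are then independent, so $\ell^+$ is defined on $S_i^+$. Assume that the row vector $\varphi=\epsilon^{D'}\ell^+(Z)$ has level $D'$ and tends to $(0,\dots,0,\phi)$, with $\phi\ne0$. Then $P_i^+$ and the scaled Riesz vector $Z(Z^TZ)^{-1}\varphi^T$ have level $D'$, and

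$$
\epsilon^{D'}\lambda_i^+\longrightarrow|\phi|/\operatorname{dist}(\bar z,U).\tag{8}
$$

Here $\bar z$ is the last column of $\bar Z$, and $U$ is the span of the other columns. For $i=0$, we also obtain $\bar S_0^+\cap(\bar y^+)^\perp=U$.

In every application below, $\bar z$ has degree $D'$ and $U\subset E_{D'-1}$. This gives (R1) and the subspace condition for freshness. By Lemma 1(a), (R2) follows once $\lim\lambda_{i+1}^+/\lambda_i^+<1$ for all $i\ge i_*^+$, because $w_i^+$ is then asymptotic to $((\lambda_i^+)^2-(\lambda_{i+1}^+)^2)^{1/2}$.

*Step 1: the newest $\mu+1$ residuals.* Let $\hat r=M\hat y$. In the first period, take instead $\hat r=e_0$ and $D=0$. For $0\le l\le\mu$, the space $S^+_{m-l}$ is spanned by $B^hM^{t-l}\hat r$, $0\le h\le l$. The $h$th vector has level $D+h$, its limit has degree $D+h$, and its $\ell^+$-value is $(1-c)^h\epsilon^{-D-h}$. The observation gives

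$$
\lambda^+_{m-l}\asymp\epsilon^{-D-l}.
$$

This proves the lemma for the first period and for $m\le t$. From now on, let $m>t\ge2$.

*Step 2: generically, $\operatorname{dist}(\hat y,S_{i_*+1})\gtrsim\epsilon$.* Otherwise this distance is $O(\epsilon^2)$, and hence $[\tilde u_{i_*},\hat y]=O(\epsilon^2)$. We have

$$
cM^{-1}=I-\epsilon B/c+O(\epsilon^2),\qquad|\langle\tilde u_{i_*},\hat y\rangle|=\|\hat y\|^2\epsilon^Dw_{i_*}.
$$

It follows that

$$
|\langle\bar u_{i_*},B\bar y\rangle|=|c|\,\|\bar y\|^2\lim\epsilon^{D-1}w_{i_*}.\tag{9}
$$

By (R1) and (R2), the right-hand side and the vectors $\pm\bar u_{i_*}$ and $\bar y$ are determined by the first $D$ columns of $B$. Since $\bar y$ has degree $D$ and $0\ne\bar u_{i_*}\in E_D$, the inner product in (9) is a nonconstant affine function of the next column, $Be_D$. Thus (9) confines that column to at most two hyperplanes. By Fubini's theorem, it holds only on a null set, which we discard.

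*Step 3: the older residuals.* For $t+1\le i\le m+1$,

$$
S^+_{i-t-1}=S_i+\mathcal K,\qquad\mathcal K=\operatorname{span}(My,\dots,M^{t+1}y).
$$

Let $\max\{i_*,t\}<i\le m+1$. By Step 2, $\|(I-P_i)\hat y\|\asymp\epsilon^{\rho_i}$ with $\rho_i\in\{0,1\}$. Define

$$
z_i=\epsilon^{-\rho_i}\big((I-P_i)\hat y-(I-M/c)^{t+1}\hat y\big).
$$

Since $I-M/c=-\epsilon B/c$, this vector has level $D+1$. Its limit is nonzero, lies in $E_D$, and is orthogonal to $\bar S_i$.

The polynomials $1-(1-x/c)^{t+1}$ and $x(x-c)^l$, $1\le l\le t$, span all polynomials of degree at most $t+1$ that vanish at zero. Hence $S_i+\mathcal K$ is spanned by

$$
\text{a basis of }S_i,\qquad z_i,\qquad B\hat r,\dots,B^t\hat r.
$$

For the first group, we apply $P_i$ to a fixed basis of $\bar S_i$. The limits of all these vectors are independent. The values of $\epsilon^{D+t}\ell^+$ on the three groups are, respectively, $\epsilon^t$ times scalars of level $D$, $\epsilon^{t-\rho_i}$ times a scalar of level $D$, and $(1-c)^l\epsilon^{t-l}$. Since $t\ge2$, only the last value has a nonzero limit. By (8),

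$$
\epsilon^{D+t}\lambda^+_{i-t-1}\longrightarrow\frac{|1-c|^t}{|c|\operatorname{dist}(B^t\bar y,U_i)},\qquad U_i=\lim(S_i+\mathbb Ry)\oplus\operatorname{span}(B\bar y,\dots,B^{t-1}\bar y).\tag{10}
$$

The spaces $U_i\subset E_{D+t-1}$ are nested, and consecutive dimensions differ by one. They are determined by the first $D+t-1$ columns of $B$, again because $t\ge2$. Two consecutive limits in (10) agree only if $B^t\bar y$ is orthogonal to the line $U_i\cap U_{i+1}^\perp$. As $B^{t-1}\bar y$ has degree $D+t-1$, this confines the column $Be_{D+t-1}$ to a hyperplane. Outside a null set, the limits in (10) are therefore distinct. Together with Step 1, this proves (6).

*Step 4: the start-up phase.* If $i_*>t$, one further space remains, namely $S_0^+=S_{i_*-t-1}^+=S_0+\mathcal K$. Since $y\in S_0$, it is spanned by a basis of $S_0$ and the vectors $B^l\hat y$, $1\le l\le t+1$. Their $\ell^+$-values are $(1-c)^l\epsilon^{-D-l}$. The observation applies with $D'=D+t+1$. Together with Steps 1 and 3, this proves (7). ∎

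It remains to iterate $\Phi$.

**Lemma 5.** *Let $a^{(1)}$ be the profile in (6), and let $a^{(i)}=\Phi(a^{(i-1)})$. For $i\ge2$, the first entry of $a^{(i-1)}$ is positive if and only if $i\in\mathcal G$.*

*Proof.* Call such an index $i$ a gain. Put $h=m+1-\mu$ and

$$
H_l^\zeta=(1,\dots,l-1,l^{[\zeta]},l-1,\dots,1).
$$

After $h$ shifts, we reach $a^{(h+1)}=(1,\dots,\mu,0^{[h]})$. The next $\mu$ indices are gains, with

$$
a^{(h+1+l)}=(1,\dots,\mu-l,0,l^{[h]},l-1,\dots,1),\qquad1\le l\le\mu.
$$

One more shift gives $a^{(m+3)}=(\min\{\mu,m-i\})_{i=0}^m$. The next $\nu$ indices are gains, with

$$
a^{(m+3+l)}=\big((\min\{\mu,m-i\}-l)_{i=l}^{m-l},\,0,\,H_l^1\big),\qquad1\le l\le\nu.
$$

For $l=\nu$, the first block is zero or empty. The profile is then $(0^{[\zeta]},H_\nu^1)$, where $\zeta=m+2-2\nu\ge1$. From there, the following four stages repeat.

1. $\zeta$ shifts lead to $(H_\nu^1,0^{[\zeta]})$.
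2. $\nu$ gains lead through $(H^1_{\nu-l},0,0,H_l^\zeta)$, $1\le l<\nu$, to $(0,H_\nu^\zeta)$.
3. One shift leads to $(H_\nu^\zeta,0)$.
4. $\nu$ gains lead through $(H^\zeta_{\nu-l},0,0,H_l^1)$, $1\le l<\nu$, back to $(0^{[\zeta]},H_\nu^1)$.

The cycle has length $\zeta+2\nu+1=m+3$, and stage 3 occurs at multiples of $m+3$. This gives $\mathcal G$. ∎

We can now state the main result.

**Theorem 2.** *Let $c\ne0,1$, $J\ge1$, $n>Jp$ and $0\ne r_0\in\mathbb R^n$. Apply aAA($m$)[$s$]–FP[$t$] with $M=cI+\epsilon B$. As $\epsilon\to0^+$, the relation*

$$
\frac{\|r_{jp}\|}{\|r_{(j-1)p}\|}\asymp\epsilon^{N(m,s,t)}
$$

*holds in each of the following cases.*

*(i) If $m\le t$, it holds for all $1\le j\le J$ and every $B$ such that $r_0,Br_0,\dots,B^{Jp}r_0$ are linearly independent.*

*(ii) If $m>t\ge2$, it holds for almost every $B\in\mathbb R^{n\times n}$ and all $j\le J$ with $(j-1)p>m-t$.*

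*In both cases, $\|r_{Jp}\|\gtrsim\epsilon^{JN+m+s}\|r_0\|$.*

*Proof.* The method is invariant under orthogonal changes of basis and scaling of $r_0$. In case (i), we restrict $B$ to the Krylov space of $r_0$ and use its Arnoldi basis.

In case (ii), take $r_0=e_0$ and consider $(Q,H)\mapsto QHQ^T$, where $H$ is Hessenberg and $Q$ is orthogonal with $Qe_0=e_0$. This is a smooth map from a manifold of dimension $n^2$ onto $\mathbb R^{n\times n}$, so it maps null sets to null sets. It therefore suffices to treat almost every Hessenberg matrix.

Apply Lemmas 4 and 3 alternately, discarding finitely many null sets in case (ii). Every Anderson step in the first $J$ periods is regular. The $j$th period has the initial profile (6) if $m\le t$. It also has this profile if $j\ge2$ and $m-((j-1)p-1)\le t$, which is the condition in (ii). By Lemma 5, the level increases by $N$ over each such period.

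The remaining periods satisfy $jp\le m+s$, and the level at their end is less than $m+s$. This proves the last claim. ∎

Finally, we return to (1). Let $\mathcal M_K(\epsilon)$ consist of the real matrices $W\Lambda W^{-1}$, of any order, with eigenvalues in $[c-\epsilon,c+\epsilon]$ and $\kappa_2(W)\le K$. Let $\theta_K(\epsilon)$ be the least $\theta$ such that $\|r_{jp}\|\le\theta^j\|r_0\|$ for all these matrices, all $r_0$ and all $j$.

**Corollary 1.** *Assume that $m\le t$ and $K\ge1$, or that $m>t\ge2$ and $K>1$.*

*(i) Suppose that there are constants $\alpha,\alpha_0$ and $\Gamma_1,\Gamma_2,\dots$ such that, for each $j$ and all sufficiently small $\epsilon$,*

$$
\|r_{jp}\|\le\Gamma_j\,\epsilon^{\alpha j-\alpha_0}\|r_0\|
$$

*for all $M\in\mathcal M_K(\epsilon)$ and all $r_0$. Then $\alpha\le N$.*

*(ii) As $\epsilon\to0^+$,*

$$
\epsilon^{N+o(1)}\le\theta_K(\epsilon)\lesssim\epsilon^{\min\{N,2\mu\}}.
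$$

*In particular, $\theta_K(\epsilon)=\epsilon^{N+o(1)}$ for $s\le m+3$.*

*Proof.* Fix $J$ and $n>Jp$. Let $B_0$ be diagonal with distinct entries in $(-1,1)$, and let $r_0$ be the vector of ones. If $m\le t$, Theorem 2(i) applies to $B=B_0$. If $m>t$, all matrices near $B_0$ have distinct real eigenvalues in $(-1,1)$ and an eigenvector matrix with condition number below $K$. We choose $B$ among them so that Theorem 2(ii) applies.

In either case, $cI+\epsilon B\in\mathcal M_K(\epsilon)$ and $\|r_{Jp}\|\gtrsim\epsilon^{JN+m+s}\|r_0\|$. Hence

$$
\alpha J-\alpha_0\le JN+m+s,\qquad\theta_K(\epsilon)\gtrsim\epsilon^{N+(m+s)/J}.
$$

Since $J$ is arbitrary, we obtain (i) and the lower bound in (ii). The upper bound is Theorem 1 with $\eta=K\epsilon$. ∎

## 4 Choice of the parameters

Under the hypotheses of Theorem 2 and Corollary 1, formula (2) has three consequences.

First, let $m\le t$. Then $N=m$ for $s\le2$, and $N=m+s-2$ for $2\le s\le m+2$. Thus the exponent in (1) cannot be improved for $s\le2$, even for symmetric matrices. Theorem 1 improves it for every $s\ge3$.

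Second, $N=t$ whenever $m\ge\max\{t,s+t-2\}$. In contrast, Lemma 3 and (7) show that the level increases by $s+t$ per period while no residual has been discarded. A large window therefore follows the GMRES order at first and loses $s$ powers of $\epsilon$ per period after the start-up phase.

Table 1 evaluates (2) for $s=10$ and $t=5$. These values are used in [8, Section 4.2] with $m=60$ and $m=100$. Our results make no prediction for the test matrices there. For nearly scalar matrices, however, both windows have the same generic exponent as $m=1$.

**Table 1.** Generic exponent per period of aAA($m$)[10]–FP[5].

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | finite, $\ge13$ | $\infty$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Exponent in (1) | 1 | 2 | 3 | 4 | 5 | – | – | – | – | – | – | – | – | – |
| Exact exponent | 5 | 6 | 9 | 10 | 12 | 11 | 10 | 10 | 9 | 8 | 7 | 6 | 5 | 15 |

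Third, as $s\to\infty$ with $m$ and $t$ fixed, the generic exponent per step satisfies

$$
\frac{N(m,s,t)}{s+t}\longrightarrow\frac{2\min\{t,\lceil m/2\rceil\}}{m+3}.
$$

This limit has the unique maximizer $m=2t-1$, where it equals $t/(t+1)$. It tends to zero as $m\to\infty$.

## 5 Conclusion

We determined the generic order of aAA($m$)[$s$]–FP[$t$] for iteration matrices $cI+\epsilon B$ with $c\neq0,1$, when $m\le t$ or $t\ge2$. This order limits every improvement of the bound of He and Leveque, and it is attained uniformly when $s\le m+3$. It also shows that enlarging the window can lower the order of convergence.

Several questions remain. We have not treated $t=1<m$. For $m>t$, the exceptional null set may contain the symmetric matrices, so our lower bound does not apply to them. For $s>m+3$, we know only that the worst-case exponent lies between $2\mu$ and $N$. Finally, we let $\epsilon\to0$ with the number of periods fixed, so our lower bounds do not determine the root-convergence factor of a single fixed matrix.
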